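# The limits of testing for differences in edge weights between high-dimensional graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Waldorp proposed comparing two Gaussian graphical models by a sum of squared differences of desparsified estimates, assuming node degrees $s=o(n^{1/3}/\log p)$. We determine how far this sparsity condition can be relaxed for the hypothesis that all edge weights (off-diagonal precision entries) agree, the diagonals being free. Suppose that eigenvalues are bounded away from zero and infinity, $n^5\le p\le\exp(n^{1/5})$, and $s^3\log^4p\le n^2$. We show that the smallest detectable squared Frobenius distance is of order
$$p/n+p\,(s\log p/n)^2,$$
up to one factor $\log p$ in the second term. To retain the rate $p/n$, the exponent $1/3$ can therefore be raised to $1/2$ and no further. In contrast, equality of the entire precision matrices can be tested at that rate without sparsity. The lower bound compares two mixtures of random graphs through Fisher information. For $p\ge n^5$ polynomial in $n$, we also show that low-degree polynomial tests cannot improve the exponent $1/3$.

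**Keywords and phrases:** differential networks, desparsified lasso, minimax testing, logarithmic Sobolev inequality.

## 1. Introduction

When networks of brain regions or symptoms are compared between two groups, the question usually concerns the connections. Individual variables may be noisier in one group while the interactions are the same. In a Gaussian graphical model, this means comparing the off-diagonal entries of two precision matrices $\Theta_1$ and $\Theta_2$.

Waldorp (n.d.) approaches graph comparison by desparsifying nodewise regressions and summing the squared differences of the coefficients. He assumes degrees $s=o(n^{1/3}/\log p)$, where $n$ is the sample size and $p$ the number of nodes. His formal null hypotheses are $\Theta_1=\Theta_2$ and equality of all regression coefficients. The second is the first up to a scale factor on each connected component.

For $\Theta_1=\Theta_2$ with bounded eigenvalues, sparsity is unnecessary. One can compare covariance matrices instead and detect a squared distance of order $p/n$ (Li and Chen, 2012; see Cai and Ma, 2013, for optimality). We therefore study Waldorp's motivating question, equality of the edge weights alone. The desparsified sum of squares still applies to it, but comparing covariance matrices does not.

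The closest lower bound we know is that of Ren et al. (2015): one precision entry cannot be estimated with squared error below $1/n+(s\log p/n)^2$. This is negligible beside the noise level $p/n$ of a comparison of whole graphs. Two-sample lower bounds are known for the largest entrywise difference (Xia, Cai and Cai, 2015) and for changes of structure (Gangrade, Nazer and Saligrama, 2017). None of these implies that a Frobenius test needs any sparsity to attain the rate $p/n$.

Our main result is that, in the range given in the abstract, the cost $(s\log p/n)^2$ is incurred $p$ times over. This requires of order $ps$ hidden edges. Together these edges are easy to detect, so neither hypothesis is close to the empty graph and the usual chi-square comparison fails. We instead construct one law for the data and show, by computing its score, that it is close to a mixture from each hypothesis. A desparsified test matches the bound up to a logarithm.

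## 2. Undirected graphical models

A vector with law $N_p(0,\Sigma)$ and precision matrix $\Theta=\Sigma^{-1}$ defines a graph in which $i\ne j$ are joined by an edge of weight $\Theta_{ij}$ whenever this is nonzero. Let $\operatorname{off}A$ be the matrix $A$ with its diagonal set to zero. We measure the difference between two graphs by
$$\delta_{12}=\|\operatorname{off}(\Theta_1-\Theta_2)\|_F^2 .$$

We write $\|A\|$ for the spectral norm and $\|A\|_{S_4}^4=\operatorname{tr}\{(A^{\mathsf T}A)^2\}$. For vectors, $|v|$ and $|v|_1$ are the Euclidean and $\ell_1$ norms. Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. Constants $c,C$ may change from line to line.

## 3. Estimation of graph parameters

**Assumption 1 (Model)** We observe two independent samples, each of $n$ independent vectors, from $N_p(0,\Theta_1^{-1})$ and $N_p(0,\Theta_2^{-1})$.

**Assumption 2 (Eigenvalues)** The eigenvalues of both matrices lie in $[1/M,M]$, for a fixed $M\ge4$.

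This is stronger than Waldorp's condition on $\Sigma$, so our lower bounds also hold under his condition.

**Assumption 3 (Sparsity)** Both graphs have maximum degree at most $s$, where $s\ge1$, $p\ge n$ and $s\log p=o(n)$.

Procedures may depend on $s$ and $M$. Given an estimate $\hat\Theta$ and an independent sample covariance matrix $\hat\Sigma$, the desparsified estimate (Janková and van de Geer, 2015) satisfies
$$\mathbb E[2\hat\Theta-\hat\Theta\hat\Sigma\hat\Theta\mid\hat\Theta]=\Theta-\Delta\Sigma\Delta,\qquad \Delta=\hat\Theta-\Theta. \tag{1}$$
Its bias has Frobenius norm at most $M\|\Delta\|_{S_4}^2$, so this is the norm we need to control.

**Lemma 1** Under Assumptions 1–3, half of one sample yields symmetric estimators with eigenvalues in $[1/M,M]$ such that, with probability tending to one uniformly,

(a) $\|\Delta\|_{S_4}^4\le Cps^3\log^2p/n^2$, for an estimator computable in polynomial time;

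(b) $\|\Delta\|_{S_4}^4\le Cps^2\log^3p/n^2$, for an estimator based on exhaustive search.

## 4. Comparing graphs

Consider
$$H_0:\delta_{12}=0\qquad\text{vs}\qquad H_a:\delta_{12}\ge\delta .$$
Fix $\alpha\in(0,1)$. Let $\delta^*$ be the infimum of those $\delta$ for which some test has worst-case type I and type II errors, under Assumptions 1–3, summing to at most $\alpha$. Constants in the theorems depend only on $M$ and $\alpha$.

**Theorem 2** If $n^5\le p\le\exp(n^{1/5})$ and $s^3\log^4p\le n^2$, then
$$\delta^*\ge c\left(\frac pn+\frac{ps^2\log^2p}{n^2}\right).$$

For the upper bound, divide each sample into four equal parts. Obtain $\hat\Theta_1$ and $\hat\Theta_2$ from the first two parts by Lemma 1. For $a=3,4$, let $D_a$ be the off-diagonal part of the difference between the groups' desparsified estimates, computed with part $a$. We reject for large values of
$$T=\operatorname{tr}(D_3D_4).$$

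**Theorem 3** Under Assumptions 1–3, the test based on $T$ and Lemma 1(b) shows that
$$\delta^*\le C\left(\frac pn+\frac{ps^2\log^3p}{n^2}\right).$$
With Lemma 1(a), the test runs in polynomial time and has total error at most $\alpha$ for $\delta=C(p/n+ps^3\log^2p/n^2)$.

Since $\delta^*$ is nondecreasing in $s$, these theorems locate the sparsity threshold.

**Corollary 4** Let $n^5\le p\le\exp(n^{1/5})$. If $s=O(\sqrt n/\log^{3/2}p)$, then $\delta^*\asymp p/n$. If $s\log p/\sqrt n\to\infty$, then $\delta^*/(p/n)\to\infty$.

The polynomial-time test attains $p/n$ under Waldorp's cube-root condition. The next result gives evidence that efficient tests need this exponent. Computational barriers of a related kind appear in Cai and Wu (2018) for spectral-norm detection, and in Xie and Huang (2026) for linear functionals in regression.

**Theorem 5** Let $p\ge n^5$, $s\le\sqrt n$, and let $D$ be an integer with $\log p\le D\le s^{1/6}$. There are priors on $H_0$ and on $H_a$, with $\delta=cps^3/(n^2D^{18})$, such that
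$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$$
uniformly over polynomials $f$ in the data of degree at most $D$. The subscripts denote the two mixtures.

For example, let $p\ge n^5$ be polynomial in $n$, and let $s=n^{1/3+\varepsilon}$ with $0<\varepsilon\le1/6$. Then polynomials of degree $n^{\varepsilon/7}$ fail at a distance of larger order than $p/n$.

Theorem 5 is proved in the Appendix, and the other results in Section 6.

## 5. Least favourable graphs

Divide the nodes into sets $V_x$ and $V_y$ of size $m=\lfloor p/2\rfloor$, leaving any remaining node isolated. Call $\Theta$ *admissible* if its degrees are at most $s$ and $\|\Theta-I\|\le1/2$. Let $\Lambda$ be diagonal, equal to $2^{-1/2}$ on $V_x$ and $2^{1/2}$ on $V_y$. For admissible $\Theta$, the pair $\Theta_1=\Theta$, $\Theta_2=\Lambda\Theta\Lambda$ satisfies our assumptions, and
$$\delta_{12}=\tfrac14\|\operatorname{off}\Theta_{xx}\|_F^2+\|\operatorname{off}\Theta_{yy}\|_F^2. \tag{2}$$
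Thus $H_0$ holds when every edge runs between $V_x$ and $V_y$. After rescaling the second sample, we have $N=2n$ observations from $N_p(0,\Theta^{-1})$. Write their columns as $z=(x_1,\dots,x_m,y_1,\dots,y_m)$, each in $\mathbb R^N$.

Let $\gamma$ be standard Gaussian measure on $\mathbb R^N$. Let $\Pi_k$ be the kernel of the projection onto Hermite polynomials of degree $k$. Mehler's formula is
$$\mathcal M_t(x,y)=(1-t^2)^{-N/2}\exp\Big\{-\frac{t^2|x|^2+t^2|y|^2-2t\,x^{\mathsf T}y}{2(1-t^2)}\Big\}=\sum_{k\ge0}t^k\Pi_k(x,y).$$
For a multigraph $G$ with edge parameters $t_e$, define
$$w_G(z)=\prod_{e=ij}\mathcal M_{t_e}(z_i,z_j),\qquad \Theta_G=I+\sum_{e=ij}\frac{t_e^2(E_{ii}+E_{jj})-t_e(E_{ij}+E_{ji})}{1-t_e^2},$$
where $E_{ij}$ are the matrix units. If $\Theta_G$ is positive definite, the law $P_G$ of the data with this precision matrix has density proportional to $w_G$ with respect to $\gamma^{\otimes2m}$. The matrix $\Theta_G$ is a Bethe Hessian (Saade, Krzakala and Zdeborová, 2014).

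For a small constant $c_0>0$, put
$$d=s/20,\qquad \rho^2=c_0\log m/N,\qquad r=\sqrt d\,\rho^2,\qquad \kappa=dr^2=d^2\rho^4 .$$
We use two laws on multigraphs. All Poisson variables in them are independent.

- Under $\pi_0$, nodes $k\in V_x$ receive independent uniform types $\tau_k\in\{0,2\}$. For each $k\in V_x$, $j\in V_y$ and each sign, there are Poisson$(\tau_kd/2m)$ edges with parameter $\pm\rho$.
- Under $\pi_1$, the same is done with all $\tau_k=1$. In addition, each pair in $V_y$ receives, for each sign, Poisson$(d/2m)$ edges with parameter $\pm r$.

The unequal degrees under $\pi_0$ double the number of paths of length two between nodes of $V_y$. The direct edges under $\pi_1$ imitate the resulting correlations.

Let $h_t=(\mathcal M_t+\mathcal M_{-t})/2-1$ and $\xi(x)=\frac dm\sum_jh_\rho(x,y_j)$. The Poisson generating function gives $L_i=\mathbb E_{\pi_i}w_G$ explicitly:
$$\log L_0=\sum_k\{\xi(x_k)+\log\cosh\xi(x_k)\},\qquad \log L_1=\sum_k\xi(x_k)+\frac dm\sum_{j<l}h_r(y_j,y_l). \tag{3}$$
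These are not mixture densities, because the weights $w_G$ are unnormalised. The next lemma removes the need to normalise them.

**Lemma 6** Let $Q$ have a smooth positive density $f$ with respect to $\gamma^{\otimes2m}$, and put $J_i=\mathbb E_Q|\nabla\log(f/L_i)|^2$. Draw $z\sim Q$, and then draw $G$ with probability $\pi_i(G)w_G(z)/L_i(z)$. Suppose that $\Theta_G$ lies in a nonempty set $\mathcal A$ of admissible matrices with probability at least $1-\epsilon$. Then $Q$ is within total variation distance $\epsilon+\sqrt{J_i/2}$ of a mixture of Gaussian data laws with precision matrices in $\mathcal A$.

Drawing the graph after the data follows the idea of quiet planting (Krzakala and Zdeborová, 2009). Passing from small Fisher information to a reweighted mixture is close in spirit to Liu et al. (2024).

## 6. Proofs

**Proof (Lemma 1)** Put $\lambda=\sqrt{\log p/n}$. Using the first quarter of the sample, let $\tilde\Theta_j$ minimise $|u|_1$ subject to $|\hat\Sigma u-e_j|_\infty\le C\lambda$ (Cai, Liu and Luo, 2011). By Bernstein's inequality, all true columns are feasible with probability tending to one. Each column error $v$ then satisfies
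$$|v|_1\le2\sqrt{s+1}\,|v|,\qquad v^{\mathsf T}\hat\Sigma v\le C\lambda|v|_1 .$$
By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability tending to one, $|\hat\Sigma^{1/2}v|\ge|\Sigma^{1/2}v|/4-C\lambda|v|_1$ for all $v$. Hence $|v|\le C\sqrt s\lambda$ and $|v|_1\le R:=Cs\lambda$.

Let $\mathcal C$ consist of the symmetric matrices with eigenvalues in $[1/M,M]$ whose columns are within these two distances of the $\tilde\Theta_j$. We condition on the first quarter and assume $\Theta\in\mathcal C$. If a set from which we select an estimator is empty, we output $I$.

(a) Choose any member of $\mathcal C$ by convex programming. Then $\|\Delta\|\le2R$ and $\|\Delta\|_F^2\le Cps\lambda^2$. Now use $\|\Delta\|_{S_4}^4\le\|\Delta\|^2\|\Delta\|_F^2$.

(b) Consider the scales $\theta=2^{-i}\min(1,R)\ge1/n$, $i\ge0$. We first cover $\mathcal C$ in spectral norm by random rounding (cf. Achlioptas and McSherry, 2007).

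Let $A$ be the difference between a member of $\mathcal C$ and a fixed member. Round its upper triangular entries independently, without bias, to neighbouring multiples of $\eta$. The errors are bounded by $\eta$ and have variances at most $\eta|A_{ij}|$. A symmetric matrix with independent centred entries bounded by $\eta$, and row sums of variances at most $\sigma^2$, has expected norm at most $C(\sigma+\eta\sqrt{\log p})$ (Bandeira and van Handel, 2016). Here $\sigma^2=2R\eta$.

Take $\eta=c\min(\theta^2/R,\theta/\sqrt{\log p})$. By Markov's inequality, some rounding has error at most $\theta/2$ and absolute entries summing to at most $6pR$. There are at most $(2p^2+1)^{6pR/\eta}$ such matrices. Thus $\mathcal C$ has a $\theta$-net $\mathcal N_\theta\subset\mathcal C$ with
$$\log|\mathcal N_\theta|\le H_\theta:=Cp\log p\,\big(R^2/\theta^2+R\sqrt{\log p}/\theta\big).$$

We now use a minimum distance construction in the manner of Yatracos (1985). For $U,U'\in\mathcal N_\theta$ and $k\le p$, let $O=\sum_{i\le k}u_iv_i^{\mathsf T}$ be formed from the leading singular vectors of $U'-U$. With $\hat\Sigma$ from the second quarter, choose $\hat\Theta\in\mathcal C$ such that
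$$|\operatorname{tr}\{O^{\mathsf T}(\hat\Sigma-\hat\Theta^{-1})U'\}|\le t_{k,\theta}:=C\big(\sqrt{kH_\theta/n}+H_\theta/n\big)$$
for all $\theta,U,U',k$. We have $\|U'O^{\mathsf T}\|\le M$ and $\|U'O^{\mathsf T}\|_F\le M\sqrt k$. Bernstein's inequality for Gaussian quadratic forms and a union bound therefore show that $\Theta$ is feasible with probability tending to one.

Let $U,U'$ be net points within $\theta$ of $\Theta,\hat\Theta$. Let $k$ count the singular values of $\Delta$ that are at least $(3M^2+2)\theta$. Then the first $k$ singular values of $U'-U$ are at least $3M^2\theta$. Pair $O$ with the identity
$$(\Sigma-\hat\Theta^{-1})U'=\Sigma(U'-U)+\Sigma(U-\Theta)-\hat\Theta^{-1}(U'-\hat\Theta).$$
Since $u_i^{\mathsf T}\Sigma u_i\ge1/M$, we obtain $2t_{k,\theta}\ge3Mk\theta-2Mk\theta$. Hence $k\theta^4\le CH_\theta\theta^2/n$. Summing over scales and using $\|\Delta\|\le\min(2R,M)$ gives
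$$\|\Delta\|_{S_4}^4\le Cp/n^4+CpR^2\lambda^2(\log n+\sqrt{\log p})\le Cps^2\log^3p/n^2.\qquad\square$$

**Proof (Theorem 3)** Condition on estimators satisfying Lemma 1, and let $\epsilon$ be $p/n$ plus the relevant bound from that lemma. The matrices $D_3,D_4$ are independent, with a common mean $\mu$ and covariance operator $\Gamma$. By (1),
$$\big|\|\mu\|_F-\sqrt{\delta_{12}}\big|\le C\sqrt\epsilon .$$
For one observation $X$ and symmetric $A$, we have $\operatorname{Var}(X^{\mathsf T}\hat\Theta A\hat\Theta X)\le C\|A\|_F^2$. Thus $\|\Gamma\|\le C/n$, and
$$\mathbb ET=\|\mu\|_F^2,\qquad \operatorname{Var}T=\operatorname{tr}\Gamma^2+2\langle\mu,\Gamma\mu\rangle\le C(\epsilon^2+\epsilon\|\mu\|_F^2).$$
Reject when $T>C_1\epsilon$. Chebyshev's inequality bounds the total error by $\alpha$ for $\delta=C_2\epsilon$, on choosing first $C_1$ and then $C_2$ large. $\square$

**Proof (Lemma 6)** Let $Q_G$ be the conditional law of $z$ given $G$. For admissible $\Theta_G$, the density $dQ_G/dP_G$ is proportional to $f/L_i$, and $P_G$ has covariance at most $2I$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives
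$$\mathrm{KL}(Q_G\,\|\,P_G)\le\mathbb E_{Q_G}|\nabla\log(f/L_i)|^2 .$$
In the decomposition $Q=\mathbb E\,Q_G$, replace $Q_G$ by $P_G$ when $\Theta_G\in\mathcal A$, and by a fixed Gaussian law from $\mathcal A$ otherwise. The inequalities of Pinsker and Jensen give the bound. $\square$

**Proof (Theorem 2)**

*Step 0: the term $p/n$.* We use a standard matching calculation (cf. Elimelech and Huleihel, 2023). Compare $\Theta=I$ with the model in which two sets of $\lfloor m/2\rfloor$ nodes in $V_y$ are matched uniformly at random, and matched variables have correlation $a=\sqrt{c/N}$. By (2), this model has $\delta_{12}\ge c'p/n$.

Let $Z_\ell$ count the $\ell$-cycles of a uniform permutation. Gaussian integration gives
$$1+\chi^2=\mathbb E\prod_\ell(1-a^{2\ell})^{-NZ_\ell}\le\exp\sum_\ell\frac{(1-a^{2\ell})^{-N}-1}{\ell}\le e^{Cc}.$$
The first inequality holds because the joint factorial moments of the $Z_\ell$ are at most those of independent Poisson$(1/\ell)$ variables. Taking $c$ small proves $\delta^*\ge c'p/n$.

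We may now assume $s\log p\ge\sqrt n$. The hypotheses then imply
$$\begin{gathered}d/\log m\to\infty,\qquad d\rho^2\log m\to0,\qquad d\le n^{2/3}\le Cm^{2/15},\\ d\rho\le n^{1/6},\qquad \kappa\le n^{-2/3},\qquad d(Nr^2)^2\le c_0^4 .\end{gathered} \tag{4}$$
Put $b=m^{1/50}$ and $\zeta=db/\sqrt m$, so that $\zeta\le Cm^{-0.346}$. In the remaining steps, $C$ does not depend on $c_0$.

*Step 1: kernel bounds.* Write $\|\cdot\|_{\gamma,q}$ for the $L^q$ norm under independent standard Gaussian arguments. The kernel $\Pi_k$ is a polynomial of degree $2k$, with $\|\Pi_k\|_{\gamma,2}^2=N_k:=\binom{N+k-1}{k}\le N^k$. By Gaussian hypercontractivity,
$$\|\Pi_k\|_{\gamma,16}+\|\nabla\Pi_k\|_{\gamma,16}\le C^k\sqrt{N_k}.$$
Use Cauchy–Schwarz and $\sum_kN_ku^k=(1-u)^{-N}$. For small $c_0$ this gives
$$\|\mathcal M_t\|_{\gamma,16}+\|\nabla\mathcal M_t\|_{\gamma,16}\le Ce^{CNt^2}\le Cb\qquad(|t|\le\rho). \tag{5}$$
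The kernel $g_t=h_t-t^2\Pi_2$ contains only terms with $k\ge4$, so
$$\|\nabla g_t\|_{\gamma,4}\le C(Nt^2)^2\qquad(|t|\le r). \tag{6}$$

*Step 2: the law $Q$.* Define $\nu$ by $\nu+m=m/(2\kappa)$, and generate $z$ in three stages.

1. Draw a symmetric $N\times N$ matrix $W$ with density proportional to $e^{-\nu\|W\|_F^2/4}(1-16\|W\|_F^2)_+^8$.
2. Given $W$, draw the $y_j$ independently from the centred Gaussian law with covariance $(I-W)^{-1}$. Call its $\gamma$-density $\ell_W$.
3. Given $y$, draw the $x_k$ independently with $\gamma$-density $e^{\sin\xi}/Z$, where $Z=\int e^{\sin\xi}d\gamma$.

If $f_y$ is the marginal density of $y$, then
$$\log f=\log f_y+\sum_k\sin\xi(x_k)-m\log Z. \tag{7}$$
Write $\|\cdot\|_q$ for norms under this construction, enlarged by an independent $x\sim\gamma$.

Without the cutoff in stage 1, $\nu\|W\|_F^2/2$ is chi-square with $N(N+1)/2$ degrees of freedom. Also $N/\sqrt\nu\le CN\sqrt{\kappa/m}\le C\zeta$. The cutoff therefore has Gaussian mean tending to one. For each fixed $q$, it follows that
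$$\mathbb E\|W\|_F^q\le C_q\zeta^q,\qquad \mathbb E(1-16\|W\|_F^2)^{-4}\le C. \tag{8}$$

Let $E=(I-W)^{-1}-I$. The Hermite components of $\ell_W$ satisfy $\sum_ku^k\|\ell_W^{(k)}\|_{\gamma,2}^2=\det(I-u^2E^2)^{-1/2}$. Since $\|E\|_F\le\frac43\|W\|_F\le\frac13$,
$$\|\ell_W-1\|_{\gamma,2}\le C\|W\|_F,\qquad \Big\|\sum_{k\ge4}\ell_W^{(k)}\Big\|_{\gamma,2}\le C\|W\|_F^2. \tag{9}$$

The density in stage 3 is at most $e^2$. By Cauchy–Schwarz, any function $\Phi$ of at most four columns therefore satisfies $\|\Phi\|_q\le C\|\Phi\|_{\gamma,2q}$, also conditionally on $W$. We use this throughout to transfer (5) and (6) to $Q$.

Given $(x,W)$, the summands of $\xi(x)$ are independent. Its centred part has $L^8$ norm at most $Cdb/\sqrt m$, by the Marcinkiewicz–Zygmund inequality. Its conditional mean is $d\sum_{k\ge2}\rho^k\ell_W^{(k)}(x)$, whose $L^8(\gamma)$ norm is at most $Cd\rho^2\|W\|_F$ by hypercontractivity. The same argument applies to $\nabla_x\xi$. Hence
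$$\|\xi(x)\|_8+\|\nabla_x\xi(x)\|_8+\|e^{\sin\xi(x)}/Z-1\|_8+\|Z^{-1}-1\|_8\le C\zeta. \tag{10}$$
The last two terms follow from the first, because $e^{\sin t}$ is Lipschitz and bounded below. The bound also holds with $x_k$ in place of $x$.

*Step 3: Fisher information.* Write $F\approx\tilde F$ if $\mathbb E_Q|\nabla(F-\tilde F)|^2\to0$. Define
$$U=\frac m2\int\xi^2d\gamma,\qquad P=\frac\kappa m\sum_{j<l}\Pi_2(y_j,y_l),\qquad R_t=\sum_{j<l}g_t(y_j,y_l).$$

(i) We first show that
$$\sum_k\sin\xi(x_k)\approx\sum_k\xi(x_k),\qquad \sum_k\log\cosh\xi(x_k)\approx U,\qquad m\log Z\approx U .$$
Take $\phi(t)=\sin t-t$ with $a=0$, or $\phi(t)=\log\cosh t$ with $a=1$. In both cases $|\phi'(t)|\le|t|$ and $|\phi'(t)-at|\le Ct^2$. By (10), the gradient of $\sum_k\phi(\xi(x_k))$ in $x_k$ has $L^2$ norm at most $C\zeta^2$. Its gradient in $y_j$ is
$$\frac dm\sum_k\phi'(\xi(x_k))\,\nabla_yh_\rho(x_k,y_j).$$
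Given $y$, these summands are independent. The sum is therefore within $Cdb\zeta/\sqrt m=C\zeta^2$ in $L^2$ of its conditional mean
$$d\int\phi'(\xi)\,\nabla_yh_\rho(\cdot,y_j)\,e^{\sin\xi}Z^{-1}d\gamma .$$
By (5), (10) and Hölder's inequality, this mean is within $Cdb\zeta^2$ in $L^2$ of $a\nabla_{y_j}U=ad\int\xi\,\nabla_yh_\rho(\cdot,y_j)\,d\gamma$.

The gradient of $m\log Z$ is the displayed conditional mean with $\cos$ in place of $\phi'$. We have $e^{\sin t}\cos t=1+t+O(t^2)$ and $\int\nabla_yh_\rho(\cdot,y_j)\,d\gamma=0$. So this gradient is within $Cdb\zeta^2$ of $\nabla_{y_j}U$.

Summing squared errors over columns gives at most $Cm(db\zeta^2)^2=Cm^2\zeta^6\to0$.

(ii) Next we show that $U\approx P$. Given $(W,y_j)$, the gradient $\nabla_{y_j}R_t$ is a sum of $m-1$ independent terms. For $|t|\le r$, its expected conditional variance is at most $Cm(Nt^2)^4$, by (6). Its conditional mean involves only the components $\ell_W^{(k)}$ with $k\ge4$. By (8) and (9), that mean has second moment at most $Cm^2\zeta^4(Nt^2)^4$. Since $m\zeta^4\to0$,
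$$\mathbb E_Q|\nabla R_t|^2\le Cm^2(Nt^2)^4. \tag{11}$$
Orthogonality of the $\Pi_k$ gives $\int h_\rho(x,y)h_\rho(x,y')\,d\gamma(x)=h_{\rho^2}(y,y')$. Thus
$$U=P+\frac{d^2}mR_{\rho^2}+\frac{d^2}{2m}\sum_j\int h_\rho(x,y_j)^2d\gamma(x).$$
The last two terms have expected squared gradients at most $Cd^4(N\rho^4)^4\le C/d^2$ and $Cd^4b^4/m$. Both bounds tend to zero.

(iii) Finally we show that $\log f_y\approx2P$. We have
$$\nabla_{y_j}\log f_y=\mathbb E[W\mid y]\,y_j,\qquad \nabla_{y_j}(2P)=\frac{2\kappa}m\sum_{l\ne j}(y_ly_l^{\mathsf T}-I)y_j .$$
The posterior density of $W$ is proportional to its prior density times $\det(I-W)^{m/2}\exp(\sum_ly_l^{\mathsf T}Wy_l/2)$. It is continuously differentiable with compact support, so its logarithmic gradient has posterior mean zero. This identity reads
$$(\nu+m)\,\mathbb E[W\mid y]=\sum_l(y_ly_l^{\mathsf T}-I)-\mathbb E\Big[\frac{512\,W}{1-16\|W\|_F^2}+mW^2(I-W)^{-1}\,\Big|\,y\Big].$$
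Recall that $\nu+m=m/(2\kappa)$. By (8) and (4), the two gradients differ in $L^2$ by at most
$$C\frac\kappa m\big(N^{3/2}+\sqrt N\,m\zeta^2\big)\le C(n/m+\zeta^2).$$
The sum of the squares over $j$ tends to zero.

Inserting (i)–(iii) in (3) and (7) gives
$$\log f\approx\sum_k\xi(x_k)+P\approx\log L_0,\qquad \log L_1=\sum_k\xi(x_k)+P+\frac dmR_r .$$
By (11) and (4),
$$J_0\to0,\qquad J_1\le Cd^2(Nr^2)^4+o(1)\le Cc_0^8+o(1). \tag{12}$$

*Step 4: admissibility.* Draw $G$ as in Lemma 6, retaining the types $\tau$ as latent variables. Given $(z,\tau)$, the edge counts are independent Poisson variables with means $\frac{\tau_kd}{2m}\mathcal M_{\pm\rho}(x_k,y_j)$ and, for $\pi_1$, also $\frac d{2m}\mathcal M_{\pm r}(y_j,y_l)$.

Each of the averages
$$\frac1m\sum_jh_\rho(x_k,y_j),\qquad\frac1m\sum_kh_\rho(x_k,y_j),\qquad\frac1m\sum_{l\ne j}h_r(y_j,y_l)$$
has $L^4$ norm at most $Cb\zeta$. For the first, this is (10). For the others, condition on $y$ and on $(W,y_j)$, respectively. The centred parts have norm at most $Cb/\sqrt m$, and (10) and (9) bound the conditional means.

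Since $m(b\zeta)^4\to0$, all these averages tend to zero in probability, uniformly over nodes. With probability tending to one, all conditional expected degrees are therefore at most $4d$. As $d/\log m\to\infty$, Poisson tail bounds show that all degrees are at most $20d=s$. The diagonal of $\Theta_G-I$ is then at most $2s\rho^2\to0$.

For the off-diagonal part, apply the matrix Bernstein inequality (Tropp, 2012), treating Poisson variables as limits of Bernoulli sums. The summands have norm at most $C\rho$, and the variance parameter is at most $Cd\rho^2$. The deviation from the conditional mean is thus $O_P(\rho\sqrt{d\log m})=o_P(1)$.

The conditional mean has norm at most $Cd\rho(\|K_\rho\|+\|K_r\|)$. Here $K_t$ has entries $(\mathcal M_t-\mathcal M_{-t})/(2m)$, evaluated at $(x_k,y_j)$ for $K_\rho$, and at $(y_j,y_l)$ with zero diagonal for $K_r$.

Expand $\|K_t\|_{S_4}^4$ as a sum over closed walks of length four. Walks that repeat a node contribute at most $Cb^4/m$ in expectation. For four distinct nodes, the product $\Phi$ of the four kernels, without the factor $m^{-4}$, has Gaussian expectation $\sum_{k\text{ odd}}t^{4k}N_k\le2N\rho^4$. Replace first the $x$ columns and then the $y$ columns by independent standard Gaussians. By (10) and (9), this changes the expectation by at most $C\zeta\|\Phi\|_{\gamma,4}\le C\zeta b^4$. Hence
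$$(d\rho)^4\,\mathbb E\|K_t\|^4\le C(N\kappa^2+n^{2/3}b^4\zeta)\to0 .$$
So $\Theta_G$ is admissible with probability tending to one, for both $\pi_0$ and $\pi_1$.

*Step 5: separation.* For $\pi_0$, every edge joins $V_x$ to $V_y$, so $\delta_{12}=0$.

For $\pi_1$, the number of edges between $j,l\in V_y$ has conditional mean $\mu_{jl}=\frac dm\{1+h_r(y_j,y_l)\}$. Step 4 gives $\sum_{j<l}\mu_{jl}=(1+o_P(1))md/2$. Also $\mathbb E\sum_{j<l}\mu_{jl}^2\le Cd^2b^2=o(md)$. Each pair independently carries exactly one edge with probability at least $\mu_{jl}-\mu_{jl}^2$. With probability tending to one, at least $md/4$ pairs do so, and (2) gives
$$\delta_{12}\ge mdr^2/2=m\kappa/2 .$$

By Lemma 6 and (12), $Q$ is within $o(1)$ of a mixture on $H_0$. It is also within $Cc_0^4+o(1)$ of a mixture on $H_a$ with $\delta=m\kappa/2$. Every test therefore has total error at least $1-Cc_0^4-o(1)$, which exceeds $\alpha$ for small $c_0$. Finally, $m\kappa\asymp ps^2\log^2p/n^2$. $\square$

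## 7. Discussion

Removing the diagonal from the null hypothesis turns a problem that needs no sparsity into one that needs $s=O(\sqrt n/\log p)$ to keep the rate $p/n$, for $n^5\le p\le\exp(n^{1/5})$. This holds even when the ratios of corresponding diagonal entries are known, as they are in our construction. Taking $\Theta_2=I$ instead shows that the same lower bound applies to Waldorp's squared coefficient distance, summed over pairs within a prescribed half of the nodes.

A factor $\log p$ remains between Theorems 2 and 3. We have not determined the rate beyond the square-root threshold when $p<n^5$ or $s^3\log^4p>n^2$. The latter restriction enters through (12), where the direct edges match the paths only in Hermite degree two. Theorem 5 concerns polynomials and does not prove hardness for every polynomial-time test.

## Appendix

### Polynomial tests and the cube root

We use the Gaussian averaging argument of Schramm and Wein (2022), as applied to two planted models by Rush et al. (2022).

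**Proof (Theorem 5)**

*The priors.* Put $K=\lceil4m/s\rceil$, $d=m/K$, $a^2=1/(ND^9)$ and $\eta=2da$. Then $s/8\le d\le s/4$ and $\eta\to0$. Give the nodes independent uniform labels in $\{1,\dots,K\}$ and independent uniform signs $\sigma_i$. Let $A_{ij}=a\sigma_i\sigma_j$ if $i,j$ share a label and lie on opposite sides, and $A_{ij}=0$ otherwise.

Condition on the event $\mathcal E$ that every label has between $d/2$ and $2d$ nodes on each side. Then $\mathbb P(\mathcal E^c)\le2pe^{-d/8}$, and $\|A\|\le\eta$ on $\mathcal E$. Define
$$S=\sum_{\ell\ge1}A^\ell,\qquad \Sigma^0=I+S,\qquad \Sigma^1=I+S-2\operatorname{off}S .$$
Both covariance matrices are block diagonal with blocks of size at most $s$, and their inverses are admissible. The first inverse is $I-A$, which gives $H_0$ by (2).

On each block, the second inverse has off-diagonal part $\operatorname{off}(A+2A^2)$, up to a Frobenius error $O(\eta^3)$. The part of $\operatorname{off}A^2$ within $V_y$ has Frobenius norm at least $c\eta^2$ on each block. Hence $\delta_{12}\ge cK\eta^4\ge cps^3/(n^2D^{18})$.

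*Reduction to cumulants.* Under either mixture, the data can be written as $Y+Z$, where $Z$ is independent of $Y$ and has independent Gaussian entries of variance $1/2$. Let $G_0,G_1$ be the moment generating functions of the data. Write, as formal series with tensor coefficients,
$$\log(G_1/G_0)=\sum_{k\ge1}\langle B_k,t^{\otimes2k}\rangle,\qquad G_1/G_0-1=\sum_{k\ge1}\langle F_k,t^{\otimes2k}\rangle .$$
For $g(u)=\mathbb E_0f(u+Y)$, Taylor's formula gives $\mathbb E_1f(u+Y)=(G_1/G_0)(\nabla)g(u)$. The Hermite expansion and Jensen's inequality give
$$\sum_{\ell\ge1}\frac{\|\mathbb E\nabla^\ell g(Z)\|_F^2}{2^\ell\ell!}=\operatorname{Var}g(Z)\le\operatorname{Var}_0f .$$
By Cauchy–Schwarz,
$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0f\sum_{1\le k\le D/2}4^k(2k)!\,\|F_k\|_F^2 .$$
It suffices to show $\|B_k\|_F\le D^{-2k}$ for $k\le D$. Expanding the exponential then gives $\|F_k\|_F\le(2D^{-2})^k$, and the sum is $O(D^{-2})$.

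For a list $e$ of $k$ ordered pairs of nodes, let $c_e^h$ be the joint cumulant of the corresponding entries of $\Sigma^h$. Since $G_h(t)=\mathbb E\exp(\frac12\sum_{ij}\Sigma^h_{ij}t_i^{\mathsf T}t_j)$, we may choose $B_k$ with
$$\|B_k\|_F^2\le N^k\sum_e(c_e^1-c_e^0)^2 .$$
By sign symmetry, both cumulants vanish unless each node occurs an even number of times. They agree if the number of off-diagonal pairs is even, and are opposite otherwise. So only lists with $v\ge3$ distinct nodes contribute. For these, $c_e^0$ is a cumulant of entries of $S$.

*Bounding the cumulants.* Replace $S$ by $\sum_{1\le\ell\le D^3}A^\ell$ and remove the conditioning. Moments of order at most $D$ change by at most
$$D2^{-D^3}+2p^{D^4}\mathbb P(\mathcal E^c)\le e^{-D^3/2},$$
because $d\ge D^6/8$ and $\log p\le D$. The absolute coefficients in the moment–cumulant formula sum to at most $k^k$, and $N^kp^{2k}\le e^{3D^2}$. The replacement therefore contributes at most $e^{-D^3/4}$ to the bound on $\|B_k\|_F$.

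Expand each new cumulant $\tilde c_e$ over $k$ walks with the prescribed endpoints. By independence, a term vanishes unless the union of the walks is connected. Suppose that this union has $v'$ nodes and the walks have total length $\ell$. A subcollection of walks has equal labels along all its edges with probability $K^{-\text{rank}}$, where rank is the number of nodes minus the number of components. Rank is subadditive, so the term is at most $k^ka^\ell K^{-(v'-1)}$ in absolute value.

Sum over the interior nodes one at a time. New nodes contribute a factor at most $m/K=d$. Nodes already used contribute at most $k(D^3+1)\le d$. Thus
$$|\tilde c_e|\le k^kK^{-(v-1)}\Big(\sum_{\ell\ge1}a^\ell(2d)^{\ell-1}\Big)^k\le(2ak)^kK^{-(v-1)} .$$
There are at most $p^v(2k)^{2k}$ lists with $v$ nodes, and $\sum_{v\ge3}p^vK^{-2(v-1)}\le Cs^4/p\le1$. Therefore
$$\|B_k\|_F\le2(16Na^2k^4)^{k/2}+e^{-D^3/4}\le D^{-2k}.\qquad\square$$

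## References

Achlioptas, D. and McSherry, F. (2007). Fast computation of low-rank matrix approximations. *Journal of the ACM* **54**.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* **44** 2479–2506.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* **106** 594–607.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19** 2359–2388.

Cai, T. T. and Wu, Y. (2018). Statistical and computational limits for sparse matrix detection. arXiv:1801.00518.

Elimelech, D. and Huleihel, W. (2023). Phase transitions in the detection of correlated databases. *Proceedings of ICML*.

Gangrade, A., Nazer, B. and Saligrama, V. (2017). Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366.

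Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics* **97** 1061–1083.

Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics* **9** 1205–1229.

Krzakala, F. and Zdeborová, L. (2009). Hiding quiet solutions in random constraint satisfaction problems. *Physical Review Letters* **102** 238701.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics* **40** 908–940.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *Proceedings of FOCS*.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* **11** 2241–2259.

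Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics* **43** 991–1026.

Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2022). Is it easier to count communities than find them? arXiv:2212.10872.

Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *Advances in Neural Information Processing Systems* **27**.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics* **50** 1833–1858.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

Waldorp, L. (n.d.). Testing for graph differences using the desparsified lasso in high-dimensional data. Manuscript, University of Amsterdam.

Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* **102** 247–266.

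Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* **13** 768–774.
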